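\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\I}{\mathrm{I}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Stiefel}{\mathrm{St}}
\newcommand{\Grassman}{\mathrm{Gr}}
\newcommand{\RN}{\mathbb{R}}

\begin{document}

\title{PCA of Two Datasets by Determinant Optimization is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principal components of a dataset span the subspace that retains the largest volume, and the corresponding non-convex program has no spurious local optima. We ask what remains of this when one $p$-dimensional subspace of $\RN^n$ must serve two datasets and is scored by the product of the two volumes. Our main theorem shows that every nonempty compact real algebraic set is, up to polynomial isomorphism, the set of optimal subspaces of such a program. For $p\ge4$ and $n\ge p^4$, the worst-case number of different values taken at spurious local maximizers is $n^{\Theta(p^2)}$. Deciding whether a given value can be reached is complete for the existential theory of the reals, and approximating the optimum within $e^{\kappa p}$ is NP-hard for some $\kappa>0$, whereas a factor $4^p$ is easy. The lower bounds all come from one explicit construction, in which both covariance matrices may be taken in any fixed neighbourhood of the identity.
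\end{abstract}

\section{Introduction}\label{introduction}

Let $A$ be a mean-centred data matrix with one row for each item and $n$ columns for the features, and let $A^*$ be its transpose. Write $\RN^{n\times p}_p$ for the $n\times p$ matrices of rank $p$, and $\Stiefel(n,p)$ for those with orthonormal columns. Principal component analysis (PCA) replaces $A$ by $AX$, where $X\in\Stiefel(n,p)$ maximizes the energy $\trace(X^*A^*AX)$. Hauser, Eftekhari and Matzinger \cite{HEM} studied the volume inflation
\begin{equation}\label{one}
\frac{\det(X^*A^*AX)}{\det(X^*X)},\qquad X\in\RN^{n\times p}_p,
\end{equation}
as an alternative objective. When $A$ has rank at least $p$, it selects the same subspaces as the energy, and they proved that each of its local maximizers is global.

Data often come from two sources, such as two populations or two recordings of one system, which must be reduced by the same matrix $X$. Let $A_1,A_2$ be the two mean-centred data matrices, and let $\Sigma_i=A_i^*A_i$ be their (unnormalized) covariance matrices. Adding the two energies leads to nothing new, since the sum is the energy of the pooled data. Adding the two log-volumes leads to the \emph{joint volume inflation}
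\begin{equation}\label{gdef}
g(X)=\frac{\det(X^*\Sigma_1X)}{\det(X^*X)}\cdot\frac{\det(X^*\Sigma_2X)}{\det(X^*X)}
\end{equation}
and to the program
\begin{equation}\label{two}
\arg\max\left\{g(X):\;X\in\RN^{n\times p}_p\right\}.
\end{equation}
Like \eqref{one}, the function $g$ depends only on $\range(X)$. Its maximizers do not change when one dataset is rescaled, so neither source can dominate merely by being larger. It is natural to hope that some form of the theorem of \cite{HEM} extends to Program \eqref{two}, at least when the two covariance matrices are well conditioned and close to each other. We show that even then the program can encode arbitrary systems of polynomial equations with compact solution set.

\section{Main Result and Prior Art}

We regard maximizers as points of the Grassmannian $\Grassman(n,p)$, and identify a subspace with its orthogonal projector. A local maximizer is \emph{spurious} if it is not global. Two sets are \emph{polynomially isomorphic} if there are mutually inverse polynomial maps between them. We call a pair of datasets \emph{$\delta$-white} if $\|\Sigma_i-\I\|<\delta$ for $i=1,2$, in the spectral norm.

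Recall that $\exists\RN\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the existential theory of the reals. The Exponential Time Hypothesis (ETH) asserts that, for some $\beta>0$, 3-SAT in $N$ variables cannot be decided in time $O(2^{\beta N})$.

\begin{theorem}\label{main}
Fix $\delta\in(0,1)$. Program \eqref{two} has the following properties.
\begin{itemize}
\item[i)] For every nonempty compact real algebraic set $\mathcal S$ and every sufficiently large $p$, there are $n$ and a $\delta$-white pair whose set of global maximizers is polynomially isomorphic to $\mathcal S$.
\item[ii)] For $p\ge4$ and $n\ge p^4$, there is a nonempty open set of $\delta$-white pairs $(\Sigma_1,\Sigma_2)$ for which $g$ takes at least
\[
(n/p^3)^{\lfloor (p-1)(p-2)/6\rfloor}
\]
different values at spurious local maximizers. Conversely, for all $n\ge2$, $p\le n$ and all data, $g$ takes at most $n^{O(p^2)}$ values at stationary points.
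\item[iii)] Given rational $A_1,A_2,\gamma$ and an integer $p$, deciding whether $\max g\ge\gamma$ is $\exists\RN$-complete. It can be done in time $\ell^{O(p^2)}$, where $\ell$ is the input length. Under ETH there is $\kappa>0$ such that, for each sufficiently large fixed $p$, it cannot be done in time $O(\ell^{\kappa p^2})$.
\item[iv)] There is $\kappa=\kappa(\delta)>0$ such that, with $p$ part of the input, it is NP-hard to distinguish $\max g\ge\gamma$ from $\max g\le e^{-\kappa p}\gamma$. Conversely, separate PCAs of $A_1$ and $A_2$ yield an $X$ with $g(X)\ge4^{-p}\max g$.
\end{itemize}
The lower bounds in iii) and iv) hold for $\delta$-white pairs.
\end{theorem}

For one dataset of rank at least $p$, the optimal subspaces form a Grassmannian, generically a single point, and \eqref{one} has one locally maximal value. Parts i) and ii) describe the change caused by a second dataset. They do not rely on special identities for determinants, as our second result shows.

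\begin{theorem}\label{general}
Let $\Phi_1,\Phi_2$ be concave $C^2$ functions on the positive definite $p\times p$ matrices that are invariant under orthogonal conjugation. Assume that both gradients at $\I$ are positive definite, and that the Hessian of $\Phi_1$ at $\I$ is negative definite. Then Part i) and the lower bound in Part ii) of Theorem \ref{main} also hold for the program
\begin{equation}\label{phi}
\arg\max\left\{\Phi_1(X^*\Sigma_1X)+\Phi_2(X^*\Sigma_2X):\;X\in\Stiefel(n,p)\right\}.
\end{equation}
In Part i), the required size of $p$ depends only on $\mathcal S$.
\end{theorem}

This covers log-volumes with arbitrary positive weights, and the sum of a log-volume and an energy. It also covers the logarithms of the elementary symmetric functions $s_q$ of the eigenvalues for $2\le q\le p$, which Eftekhari and Hauser \cite{EH} showed to have no spurious local optima for one dataset. Indeed, $\ln s_q$ is concave because $s_q^{1/q}$ is \cite{ML}, and its Hessian at $\I$ in a symmetric direction $Z$ is
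\[
\tfrac{q(q-1)}{p(p-1)}\big((\trace Z)^2-\trace Z^2\big)-\tfrac{q^2}{p^2}(\trace Z)^2\le-\tfrac{q(q-1)}{p(p-1)}\trace Z^2 .
\]
The assumption on the Hessian cannot be dropped, because two traces give ordinary PCA.

The closest earlier work is by Peregudin \cite{Per}, who studies power means of the volumes of several matrices on a common subspace. Program \eqref{two} is the geometric mean of two. For fixed $p$ he determines sharp approximation thresholds, with the number of matrices part of the input. For two matrices of rank $p$ he solves the problem to prescribed accuracy in polynomial time. Theorem \ref{main} shows that his rank assumption cannot be removed unless $\mathrm P=\mathrm{NP}$. Lai, Lim and Ye \cite{LLY} prove NP-hardness for general quadratic functions on the Grassmannian. In the other direction, fair PCA based on the energies of two groups is solvable in polynomial time \cite{Tan}. We are not aware of an earlier hardness or universality result for the product of a bounded number of volumes. Universality theorems of the kind in Part i) go back to Mn\"ev \cite{Mnev}.

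The case $\Sigma_2=\Sigma_1^{-1}$ of Program \eqref{two} was solved by Bloomfield and Watson \cite{BW} and Knott \cite{Knott}. For $n\ge2p$ and a simple spectrum it has $2^p$ maximizers, spanned by bisectors of pairs of eigenvectors, so the mere existence of spurious maximizers for nearby data is to be expected. Our building blocks are modelled on these bisectors. The new ingredient is a way to impose an arbitrary bilinear equation on every pair of blocks while keeping an exact upper bound on the objective.

Several other ideas are borrowed. The choice of basis in Lemma \ref{basis} is in the style of Wielandt's minimax principle \cite{Wie}. The upper bounds in Parts ii) and iii) are applications of \cite{BPR} and \cite{GP}, and the ETH reduction groups variables as in \cite{PW}. Part iv) uses the correspondence between independent sets and isotropic subspaces, for which see \cite{Bei}, and the construction of quantum expanders from Cayley graphs \cite{Har}.

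\section{Technical Details}\label{details}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\oplus$ for block-diagonal sums. Every positive definite $\Sigma$ comes from mean-centred data: factor $\Sigma/2=F^*F$ and stack $F$ on $-F$. It therefore suffices to construct covariance matrices.

We first describe the systems of equations to be encoded. Let $k\ge2$ and $m\ge d\ge1$, and let $Q_1,\dots,Q_s$ be real square matrices of order $d+m$, not necessarily symmetric, with
\[
s\le\binom{k-1}{2},\qquad\|Q_l\|\le1 .
\]
For $U\in\Stiefel(m,d)$ put $\widehat U=\frac1{\sqrt2}\left[\begin{smallmatrix}\I_d\\U\end{smallmatrix}\right]$, and define
\begin{equation}\label{Z}
\mathcal Z=\left\{U\in\Stiefel(m,d):\;\widehat U^*Q_l\widehat U=0\quad(l=1,\dots,s)\right\}.
\end{equation}
For $d=1$ this is an arbitrary system of $s$ equations of degree at most two on the unit sphere of $\RN^m$, because each equation can be rescaled. Larger $d$ is needed only for Part iv).

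Let $p=kd$ and $n\ge k(d+m)$. Split the coordinates of $\RN^n$ into $k$ blocks of size $d+m$ and a last block, which may be empty. Let $J_j\in\Stiefel(n,d+m)$ be the inclusion of the $j$-th block. Define a symmetric matrix $G$ whose diagonal blocks are identities and whose blocks above the diagonal are as follows. First,
\[
G_{1j}=\tfrac1{2k}\big(\I_d\oplus(-\I_m)\big)\qquad(j=2,\dots,k).
\]
Second, each $l$ is given its own pair $2\le i<j\le k$, for which $G_{ij}=Q_l/(2k)$. All remaining blocks above the diagonal vanish. Then $\|G-\I\|\le(k-1)/(2k)<1/2$.

Finally, take numbers $t_1>\dots>t_k>0$ and $h_1,\dots,h_k>0$, to be specified later, and put
\begin{gather}
c_j=t_jh_j+t_j^2,\qquad e_j=2h_j+4t_j,\label{ce}\\
T=\Big(\bigoplus_{j=1}^kt_j\I_{d+m}\Big)\oplus0,\qquad
E=\Big(\bigoplus_{j=1}^k(e_j\I_d\oplus0_m)\Big)\oplus0,\nonumber\\
H=E-TG-GT,\qquad C=TE-TGT.\nonumber
\end{gather}
The matrix $G$ will serve as the inner product, and the two covariance matrices will be combinations of $G$, $H$ and $C$. The purpose of these definitions is the identity
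\begin{equation}\label{L}
L_j:=C-t_jH-t_j^2G=(T-t_j\I)E-(T-t_j\I)G(T-t_j\I)\qquad(j=1,\dots,k).
\end{equation}

We partition $n\times p$ matrices as $X=[X_1,\dots,X_k]$, with $d$ columns in each part. We write $D_t=\bigoplus_jt_j\I_d$, define $D_h$ and $D_c$ likewise, and set
\[
X(U)=[J_1\widehat U,\dots,J_k\widehat U].
\]
Errors are measured by $|Y|=\|Y\|_F/\sqrt d$, whatever the size of $Y$. In Lemma \ref{rigid} and Theorem \ref{encoding}, $Y=O(\theta)$ means that $|Y|$ is at most $\theta$ times a constant depending only on $k$ and the numbers $t_j,h_j$. In particular, the constant does not depend on $d$, $m$, $n$ or the $Q_l$.

\begin{lemma}\label{inertia}
The matrix $L_j$ has at most $(j-1)d$ positive eigenvalues. Moreover, if $\sigma$ is the smallest gap between the numbers $t_1,\dots,t_k,0$, then
\[
\|L_jx\|\ge\tfrac12\sigma^2\,\|x-J_jJ_j^*x\|\qquad(x\in\RN^n).
\]
\end{lemma}

\paragraph{Proof:}
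Since $G\succ0$, Equation \eqref{L} gives $L_j\preceq(T-t_j\I)E$. The right-hand side is diagonal with exactly $(j-1)d$ positive entries, which proves the first claim.

The $j$-th block row and column of $L_j$ vanish. Delete this row and column from $T-t_j\I$, $E$ and $G$ to obtain $T'$, $E'$ and $G'$. What remains of $L_j$ is $T'(T'^{-1}E'-G')T'$. Each diagonal entry of the diagonal matrix $T'^{-1}E'-\I$ is $-1$ or $e_i/(t_i-t_j)-1$. The latter exceeds $3$ if $i<j$ and is below $-1$ if $i>j$. As $\|G'-\I\|\le1/2$, all singular values of $T'^{-1}E'-G'$ are at least $1/2$. Those of $T'$ are at least $\sigma$.\hfill$\square$

\begin{lemma}\label{basis}
Every $p$-dimensional subspace of $\RN^n$ has a basis $X$ such that
\[
X^*GX=\I_p,\qquad X_j^*L_jX_j\preceq0\quad(1\le j\le k),\qquad X_i^*L_jX_j=0\quad(i<j).
\]
\end{lemma}

\paragraph{Proof:}
Call the subspace $\mathcal W_k$ and proceed for $j=k,\dots,1$. Given $\mathcal W_j$ of dimension $jd$, diagonalize the quadratic form $L_j$ on $\mathcal W_j$ in a $G$-orthonormal basis. By Lemma \ref{inertia}, at least $d$ of the diagonal entries are nonpositive. Let $X_j$ consist of $d$ such basis vectors, and let $\mathcal W_{j-1}$ be the span of the others.\hfill$\square$

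\medskip
The next lemma shows that prescribing the compressions of $G$, $H$ and $C$ amounts to solving the system \eqref{Z}, and that this equivalence is stable.

\begin{lemma}\label{rigid}
If $U\in\mathcal Z$, then $X=X(U)$ satisfies
\begin{equation}\label{target}
X^*GX=\I_p,\qquad X^*HX=D_h,\qquad X^*CX=D_c .
\end{equation}
Conversely, suppose that $X^*GX=\I_p$, $|X^*HX-D_h|\le\theta$ and $|X^*CX-D_c|\le\theta$, where $0\le\theta\le1$. Then there is $U\in\Stiefel(m,d)$ with $\widehat U^*Q_l\widehat U=O(\theta^{1/4})$ for all $l$. If $\theta=0$, then $U\in\mathcal Z$ can be chosen with $\range(X)=\range(X(U))$.
\end{lemma}

\paragraph{Proof:}
For any $U_1,U_j\in\Stiefel(m,d)$ and $j\ge2$ we have
\begin{equation}\label{copy}
\widehat U_1^*G_{1j}\widehat U_j=\tfrac1{4k}(\I_d-U_1^*U_j).
\end{equation}
Together with \eqref{Z}, this shows that $X=X(U)$ satisfies $X^*GX=\I_p$ when $U\in\mathcal Z$. Also $TX=XD_t$ and $X^*EX=D_h+2D_t$. Hence $X^*HX=D_h$ and $X^*CX=D_t(D_h+2D_t)-D_t^2=D_c$.

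For the converse, note that $\|X\|\le\sqrt2$ and that the spectral norms of $G,H,C,L_j$ are bounded by constants. Multiplication by such matrices preserves $O(\cdot)$ estimates.

\emph{Step 1: $X_j$ lies almost in the $j$-th block.} Fix $j$ and write $L=L_j$. By \eqref{ce},
\[
X^*LX=\bigoplus_{i=1}^k\lambda_i\I_d+O(\theta),\qquad\lambda_i=(t_i-t_j)(h_i+t_i+t_j).
\]
Here $\lambda_i>0$ for $i<j$, and $\lambda_j=0$. Put
\[
P=[X_1,\dots,X_{j-1}],\quad\Lambda=\bigoplus_{i<j}\lambda_i\I_d,\quad K=\I-P\Lambda^{-1}P^*L,\quad W=KLX_j,\quad S=X_j^*L^2X_j .
\]
For $j=1$, the matrices $P$ and $\Lambda$ are empty and $K=\I$. We have
\begin{align*}
P^*LW&=(\I-P^*LP\Lambda^{-1})P^*L^2X_j=O(\theta),\\
X_j^*LW&=S-(X_j^*LP)\Lambda^{-1}P^*L^2X_j=S+O(\theta),\\
W^*LW&\succeq-\|K^*LK\|\,S .
\end{align*}
Choose a constant $\rho>0$ so small that $\rho\|K^*LK\|\le1$ and $\rho\|S\|\le\lambda_i$ for all $i<j$. Then $Y=[P,\,X_j+\rho W]$ satisfies
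\[
Y^*LY\succeq(\Lambda\oplus\rho S)+\Delta
\]
for some symmetric $\Delta=O(\theta)$. Compare the sums of the $d$ smallest eigenvalues on the two sides. The matrix $Y^*LY$ has order $jd$ and at most $(j-1)d$ positive eigenvalues, so its sum is nonpositive. The sum for $\Lambda\oplus\rho S$ is $\rho\trace S$. By Ky Fan's minimum principle, adding $\Delta$ changes it by at most $\sqrt d\,\|\Delta\|_F=d|\Delta|$. Hence $|LX_j|^2=\trace(S)/d\le|\Delta|/\rho$, and Lemma \ref{inertia} gives
\[
X_j=J_jJ_j^*X_j+O(\theta^{1/2}).
\]

\emph{Step 2: the form of $X_j$.} Write $J_j^*X_j=\left[\begin{smallmatrix}\Xi\\\Upsilon\end{smallmatrix}\right]$ with $\Xi$ square. The $j$-th diagonal blocks of $G$ and $H$ are $\I$ and $(e_j\I_d\oplus0_m)-2t_j\I$. Thus Step 1 and the hypotheses yield
\[
\Xi^*\Xi+\Upsilon^*\Upsilon=\I_d+O(\theta^{1/2}),\qquad e_j\Xi^*\Xi=(h_j+2t_j)\I_d+O(\theta^{1/2}).
\]
By \eqref{ce}, both $2\Xi^*\Xi$ and $2\Upsilon^*\Upsilon$ equal $\I_d+O(\theta^{1/2})$. Since $|x-1|\le|x^2-1|$ for real $x\ge0$, the matrices $\sqrt2\,\Xi$ and $\sqrt2\,\Upsilon$ are within $O(\theta^{1/2})$ of their orthonormal polar factors. Write these factors as $\Theta_j$ and $U_j\Theta_j$, with $\Theta_j$ orthogonal and $U_j\in\Stiefel(m,d)$. Then
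\[
X_j=J_j\widehat U_j\Theta_j+O(\theta^{1/2}).
\]

\emph{Step 3: the equations.} From $X_i^*GX_j=0$ we obtain $\widehat U_i^*G_{ij}\widehat U_j=O(\theta^{1/2})$ for $i<j$. Moreover,
\[
|U_1-U_j|^2=\tfrac2d\trace(\I_d-U_1^*U_j)\le2\,|\I_d-U_1^*U_j| .
\]
By \eqref{copy}, it follows that $U_j=U_1+O(\theta^{1/4})$. The pair assigned to $l$ now gives $\widehat U_1^*Q_l\widehat U_1=O(\theta^{1/4})$. Take $U=U_1$. If $\theta=0$, all errors vanish and $X=X(U)\bigoplus_j\Theta_j$.\hfill$\square$

\medskip
We now choose the parameters so that \eqref{target} becomes the equality case of an upper bound on $g$. Fix a rational $\epsilon$ with $0<\epsilon\le\delta/100$, and let
\[
t_j=\frac{k+1-j}{k},\qquad h_j=t_j\,\frac{1+\epsilon^2t_j^2}{1-\epsilon^2t_j^2},\qquad a_j^\pm=\frac{1+\epsilon^2t_j^2}{1\mp\epsilon t_j}.
\]
By \eqref{ce}, $a_j^\pm=1\pm\epsilon h_j+\epsilon^2c_j$. Define
\begin{equation}\label{data}
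B_1=G+\epsilon H+\epsilon^2C,\qquad B_2=G-\epsilon H+\epsilon^2C,\qquad\Sigma_i=G^{-1/2}B_iG^{-1/2},
\end{equation}
and $\gamma=\prod_j(a_j^+a_j^-)^d$. We have $\|E\|\le8$, $\|H\|\le11$ and $\|C\|\le10$. Therefore $\|\Sigma_i-\I\|\le24\epsilon$, and the pair is $\delta$-white.

\begin{theorem}\label{encoding}
For the data \eqref{data} we have $g\le\gamma$ everywhere, with equality exactly at the subspaces $\range(G^{1/2}X(U))$, $U\in\mathcal Z$. If $\max g\ge\gamma\exp(-\epsilon^4\theta^2d/4)$ with $0\le\theta\le1$, then some $U\in\Stiefel(m,d)$ satisfies $\widehat U^*Q_l\widehat U=O(\theta^{1/4})$ for all $l$.
\end{theorem}

\paragraph{Proof:}
Every subspace in $\Grassman(n,p)$ has a basis $G^{1/2}X$ with $X$ as in Lemma \ref{basis}. Its value is $\det M_1\det M_2$, where $M_i=X^*B_iX$. Put $D_1=\bigoplus_ja_j^+\I_d$ and $D_2=\bigoplus_ja_j^-\I_d$. The eigenvalues of $M_i$ and $D_i$ lie in $(0,2]$. At such matrices the Hessian of $\ln\det$ in a direction $Z$ is at most $-\|Z\|_F^2/4$, so Taylor's theorem gives
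\[
\ln\det M_i\le\ln\det D_i+\trace(D_i^{-1}M_i)-p-\tfrac18\|M_i-D_i\|_F^2 .
\]
The linear terms of these two inequalities add up to
\[
\sum_{j=1}^k\trace\left(X_j^*\Big(\frac{B_1}{a_j^+}+\frac{B_2}{a_j^-}-2G\Big)X_j\right)
=\sum_{j=1}^k\frac{2\epsilon^2}{1+\epsilon^2t_j^2}\,\trace(X_j^*L_jX_j)\le0 .
\]
The differences $M_i-D_i$ are $\pm\epsilon(X^*HX-D_h)+\epsilon^2(X^*CX-D_c)$. By the parallelogram law,
\begin{equation}\label{key}
\ln g(G^{1/2}X)\le\ln\gamma-\frac{\epsilon^2}{4}\|X^*HX-D_h\|_F^2-\frac{\epsilon^4}{4}\|X^*CX-D_c\|_F^2 .
\end{equation}
On the other hand, any $X$ satisfying \eqref{target} has $M_i=D_i$ and hence value $\gamma$. All claims now follow from Lemma \ref{rigid}.\hfill$\square$

\medskip
The square root in \eqref{data} need not be rational. The last block of coordinates allows us to avoid it.

\begin{lemma}\label{rational}
Given rational $Q_l$, one can compute $\gamma$ and a $\delta$-white pair of rational mean-centred matrices $A_1,A_2$ whose optimal value is that of \eqref{data} for some $n\ge k(d+m)$. The time is polynomial in $k$, $d+m$ and the bit length of the $Q_l$.
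\end{lemma}

\paragraph{Proof:}
A positive rational $a/b=ab/b^2$ can be written as a sum of rational squares in polynomial time: expand $ab$ in binary, and note that each power of two is a square or a sum of two equal squares. Together with symmetric Gaussian elimination, this factors any rational positive definite matrix as $R^*R$ in polynomial time, with $R$ rational and possibly rectangular.

Construct $G,B_1,B_2$ with an empty last block, factor $G=R^*R$, and put
\[
\Sigma_i'=\I+RG^{-1}(B_i-G)G^{-1}R^* .
\]
Let $R_0$ be a real orthonormal basis of $\ker R^*$, which need not be computed. Congruence by the invertible matrix $[R,R_0]$ carries $(\I,\Sigma_1',\Sigma_2')$ to $(G\oplus\I,B_1\oplus\I,B_2\oplus\I)$. This is our construction with a larger last block. Simultaneous congruence preserves the optimal value and the generalized eigenvalues, and hence $\delta$-whiteness. Finally, factor $\Sigma_i'/2=F_i^*F_i$ and stack $F_i$ on $-F_i$.\hfill$\square$

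\medskip
It remains to choose the system \eqref{Z} for each part of Theorem \ref{main}. In Parts i) to iii) we take $d=1$ and $k=p$, and write $u$ for $U$.

\paragraph{Proof of Theorem \ref{main}.i):}
Write $\mathcal S=\{x:\pi(x)=0\}$ for a polynomial $\pi$, and choose $\rho$ with $\|x\|<\rho$ on $\mathcal S$. By Schm\"udgen's theorem \cite{Schm}, a polynomial that is positive on the compact set $\{-\pi^2\ge0\}$ equals $\sigma_0-\pi^2\sigma_1$ for some sums of squares $\sigma_0,\sigma_1$. Hence there is a vector $\psi$ of polynomials with $\rho^2-\|x\|^2=\|\psi(x)\|^2$ on $\mathcal S$. The map $x\mapsto v=(x,\psi(x))/\rho$ is a polynomial isomorphism onto an algebraic subset $\mathcal S'$ of a unit sphere.

Let $\mathcal S'$ be defined by equations of degree at most $r$, and map $v$ to the unit vector $u=\widehat v^{\,\otimes r}$. Up to nonzero constant factors and repetitions, the coordinates of $u$ are all the monomials in $v$ of degree at most $r$. The image of $\mathcal S'$ is cut out by the following equations of degree at most two: the constant coordinate has its prescribed value, repeated monomials agree, each monomial of degree at least two is the appropriate multiple of a product of two lower ones, and the equations of $\mathcal S'$, now linear in $u$, hold. Thus $\mathcal S$ is polynomially isomorphic to a set $\mathcal Z$ of the form \eqref{Z}, for any $p$ with $\binom{p-1}2$ at least the number of these equations.

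By Theorem \ref{encoding}, the projectors onto the global maximizers are
\[
P(u)=G^{1/2}X(u)X(u)^*G^{1/2},\qquad u\in\mathcal Z .
\]
This map is polynomial. It has a linear inverse, because the first diagonal block of $G^{-1/2}P(u)G^{-1/2}$ is $\widehat u\widehat u^*$, whose first column is $\frac12\left[\begin{smallmatrix}1\\u\end{smallmatrix}\right]$.\hfill$\square$

\paragraph{Proof of Theorem \ref{main}.ii):}
Three quadratic equations suffice to select one of $q$ options. Given positive integers $r,q$, put $\rho=1/(2r)$. Let $u$ consist of the $m=r(q+1)+1$ variables $y_{bi}$, $z_b$ and $w$, where $1\le b\le r$ and $1\le i\le q$. For each $b$ impose
\begin{equation}\label{selector}
\sum_iy_{bi}^2=\rho^2,\qquad\sum_i\frac iq\,y_{bi}^2=\rho z_b,\qquad\sum_i\frac{i^2}{q^2}\,y_{bi}^2=z_b^2 .
\end{equation}
These imply $\sum_i(i/q-z_b/\rho)^2y_{bi}^2=0$. They therefore hold if and only if, for one index $i$, we have $y_{bi}=\pm\rho$ and $z_b=\rho i/q$, while the other $y_{bi'}$ vanish. As $2r\rho^2<1$, the condition $\|u\|=1$ leaves two choices for $w$. So $\mathcal Z$ has $2(2q)^r$ points.

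Take $r=\lfloor(p-1)(p-2)/6\rfloor$ and $q=\lceil n/p^3\rceil$, so that $4\le q\le2n/p^3$. Then $3r\le\binom{p-1}2$ and $p(m+1)\le2prq\le n$. The construction thus fits in $\RN^n$ and has exactly $2(2q)^r$ global maximizers. Let $Y_a$ be orthonormal bases for them, and choose disjoint closed balls $\mathcal N_a\subset\Grassman(n,p)$ around them.

The symmetric matrices $\Pi_a=Y_a(Y_a^*\Sigma_1Y_a)^{-1}Y_a^*$ have different ranges. Hence some symmetric $\Delta$ makes the numbers $\trace(\Delta\Pi_a)$ pairwise different. Replace $\Sigma_1$ by $\Sigma_1+\tau\Delta$. As $\tau\downarrow0$, the maximizers of $g$ over $\mathcal N_a$ converge to the centre, and a first-order expansion in $\tau$ gives
\[
\max_{\mathcal N_a}\,\ln g=\ln\gamma+\tau\trace(\Delta\Pi_a)+o(\tau).
\]
For small $\tau>0$ these maxima are pairwise different, and each exceeds the maximum over the boundary of its ball. Both properties, and $\delta$-whiteness, persist under small changes of $(\Sigma_1,\Sigma_2)$. We obtain at least $2(2q)^r-1\ge(n/p^3)^r$ different values at spurious local maximizers.

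For the upper bound, every stationary subspace with $g>0$ gives a solution $(X,N_1,N_2)$ of
\[
X^*X=\I_p,\qquad X^*\Sigma_iXN_i=\I_p\quad(i=1,2),\qquad\|\Sigma_1XN_1+\Sigma_2XN_2-2X\|_F^2=0 .
\]
Conversely, $g(X)>0$ and $\nabla\ln g(X)=0$ at every solution. Connected components of real algebraic sets are connected by piecewise smooth paths, so $g$ is constant on each component. By \cite[Theorem 1.5]{BPR}, a set defined by $\mu$ equations that have degree at most two in a group of $\nu$ variables, and degree at most two in the remaining $\nu'$ variables, has at most $\nu^2\,(O((\nu+\mu)\nu))^{\nu'+2\mu}$ components. Here $\nu=np$, $\nu'=2p^2$ and $\mu=3p^2+1$, which gives $n^{O(p^2)}$. The value $0$ adds at most one.\hfill$\square$

\paragraph{Proof of Theorem \ref{main}.iii):}
We have $\max g\ge\gamma$ if and only if there are $X$ and triangular $R_1,R_2$ such that $X^*X=\I_p$, $X^*\Sigma_iX=R_i^*R_i$, and the product of the squared diagonal entries of $R_1$ and $R_2$ is at least $\gamma$. So the problem belongs to $\exists\RN$.

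It is $\exists\RN$-hard to decide whether rational polynomials of degree at most two have a common zero in the unit ball \cite[Lemma 3.9]{Schae}. With one slack variable, this becomes the question whether a set \eqref{Z} is nonempty. Theorem \ref{encoding} and Lemma \ref{rational} reduce that question to $\max g\ge\gamma$.

For the algorithm we use \cite[Theorem 1.2]{GP}: if an integer polynomial of degree $b$ is composed with $\mu$ integer quadratic polynomials in $\nu$ variables, then the existence of a real zero can be decided in $(b\nu)^{O(\mu)}$ operations, on integers whose length is $(b\nu)^{O(\mu)}$ times that of the input. After clearing denominators, apply this to
\[
\|X^*X-\I_p\|_F^2+\big(\det(X^*\Sigma_1X)\det(X^*\Sigma_2X)-\gamma-z^2\big)^2 .
\]
Here $b=4p$, $\mu=3p^2+1$ and $\nu=np+1$, so the time is $\ell^{O(p^2)}$.

For the matching lower bound we use 1-in-3-SAT, which asks for an assignment that makes exactly one of the three literals in each clause true. By the sparsification lemma \cite{IPZ} and the standard linear-size reduction from 3-SAT, ETH gives $\beta>0$ such that instances with at most $N$ variables and at most $N$ clauses cannot be decided in time $O(2^{\beta N})$.

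Fix $p\ge5$, and put $r=\lfloor(p-1)(p-2)/8\rfloor\ge p^2/25$. After adding dummy variables, split the variables into $r$ groups, each with $q=2^{\lceil N/r\rceil}$ assignments. Let $n_{bil}$ be the number of literals of clause $l$ whose variable is in group $b$ and which are true under the $i$-th assignment of that group. Add to \eqref{selector} the equation
\[
\sum_{b,i}\Big(\sum_l4^ln_{bil}\Big)y_{bi}^2=\rho^2\sum_l4^l .
\]
A clause has at most three true literals, so no carries occur in base four. Hence $\mathcal Z\ne\emptyset$ if and only if the instance is satisfiable. There are $3r+1\le4r\le\binom{p-1}2$ equations. Lemma \ref{rational} produces the data in time $O((qN)^{\kappa_1})$, with $\kappa_1$ independent of $p$. An algorithm with running time $O(\ell^{\kappa p^2})$ would therefore decide 1-in-3-SAT in time
\[
2^{25\kappa_1(\kappa+p^{-2})N}
\]
times a polynomial in $N$. For $\kappa=\beta/(50\kappa_1)$ and large $p$, this contradicts ETH.\hfill$\square$

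\paragraph{Proof of Theorem \ref{main}.iv):}
We begin with the approximation. Let $\Gamma_i$ be the product of the $p$ largest eigenvalues of $\Sigma_i$, so that $g\le\Gamma_1\Gamma_2$ by interlacing. Choose orthonormal bases $V_1,V_2$ of corresponding invariant subspaces such that $\Omega=V_1^*V_2$ is diagonal and nonnegative. For $X=V_1+V_2$ we have $X^*X=2(\I+\Omega)$ and $V_i^*X=\I+\Omega$. Since $\Sigma_i\succeq V_i(V_i^*\Sigma_iV_i)V_i^*$, the $i$-th factor in \eqref{gdef} is at least $2^{-p}\Gamma_i\det(\I+\Omega)\ge2^{-p}\Gamma_i$.

For the lower bound we need a hard system with a bounded number of matrix equations, so that the constants in Theorem \ref{encoding} stay fixed. By \cite{PY,ALMSS}, there are an integer $b$ and a constant $\xi>0$ for which the following is NP-hard. Given a graph with $\nu$ vertices and degrees at most $b$, and an integer $1\le r\le\nu$, distinguish whether its independence number $\alpha$ satisfies $\alpha\ge r$ or $\alpha\le(1-\xi)r$.

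Let $N_0\ge2$ be a constant to be chosen. Let $N'$ be the least power of two that is at least $N_0$ and at least the number of edges. Orient the edges arbitrarily, and assign to them distinct rows $\chi_{vw}\in\{\pm1\}^{N'}$ of a Hadamard matrix. Choose a prime $q$ with $N'<q<2N'$, and put $N=q+1$. For $1\le\omega\le N'$, let $F_\omega$ be the $\nu\times\nu$ matrix with entry $\chi_{vw}(\omega)/b$ at each oriented edge $(v,w)$ and zeros elsewhere. Put $F_\omega=0$ for $N'<\omega\le N$, and $F=\bigoplus_\omega F_\omega$. The absolute row and column sums of $F$ are at most one, so $\|F\|\le1$.

The group $\mathrm{SL}_2(\mathbb F_q)$ acts doubly transitively on the $N$ points of the projective line. Let $R_1,R_2$ be the permutation matrices of the generators $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. By Selberg's theorem, the corresponding Cayley graphs are expanders \cite[Section 4.4]{Lub}. Equivalently, there is an absolute constant $\kappa_0$ such that, in any orthogonal representation of the group, a vector moved by at most $x$ by both generators is within $\kappa_0x$ of its group average. Take
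\[
k=4,\qquad d=Nr,\qquad m=N\nu,
\]
\[
Q_i=(-R_i\otimes\I_r)\oplus(R_i\otimes\I_\nu)\quad(i=1,2),\qquad Q_3=0_d\oplus F .
\]

If $\alpha\ge r$, let $V\in\Stiefel(\nu,r)$ consist of the coordinate vectors of an independent set. Then $\I_N\otimes V\in\mathcal Z$, so $\max g=\gamma$.

Conversely, suppose that $U\in\Stiefel(m,d)$ satisfies $|\widehat U^*Q_l\widehat U|\le\eta$ for $l=1,2,3$. Expanding the square and using the Cauchy--Schwarz inequality, we find
\[
|(R_i\otimes\I_\nu)U-U(R_i\otimes\I_r)|^2\le2\,|R_i\otimes\I_r-U^*(R_i\otimes\I_\nu)U|\le4\eta .
\]
Let $\overline U$ be the average of $(R\otimes\I_\nu)U(R\otimes\I_r)^*$ over the permutation matrices $R$ of the group. Then $|U-\overline U|\le2\kappa_0\sqrt\eta$ and $\|\overline U\|\le1$. By double transitivity,
\[
\overline U=(\I_N-\Pi)\otimes V+\Pi\otimes V',
\]
where $\Pi$ projects onto the constant vectors and $V,V'\in\RN^{\nu\times r}$ have spectral norm at most one. Since $\Pi$ has rank one, $\widetilde U=\I_N\otimes V$ satisfies
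\[
|U-\widetilde U|\le\zeta:=2\kappa_0\sqrt\eta+2/\sqrt{N_0}.
\]
Let $x_v\in[0,1]$ be the squared norm of row $v$ of $V$. As $|U|=1$, we have $\sum_vx_v=r|\widetilde U|^2\ge(1-2\zeta)r$. The orthogonality of the $\chi_{vw}$ gives
\[
\frac{N'}{Nrb^2}\sum_{(v,w)}x_vx_w=|\widetilde U^*F\widetilde U|^2\le(2\eta+2\zeta)^2,
\]
where the sum runs over the edges. Select each vertex $v$ independently with probability $x_v$, and delete one endpoint of every edge with both ends selected. Taking expectations and using $N\le2N'$, we obtain
\[
\alpha\ge\sum_vx_v-\sum_{(v,w)}x_vx_w\ge\big(1-2\zeta-8b^2(\eta+\zeta)^2\big)r .
\]
Fix $\eta>0$ small and $N_0$ large, so that the last expression exceeds $(1-\xi)r$.

If $\alpha\le(1-\xi)r$, no such $U$ can exist. By Theorem \ref{encoding}, there is then a constant $\theta>0$, depending only on $\epsilon$, with $\max g<\gamma\exp(-\epsilon^4\theta^2d/4)$. Since $p=4d$, Lemma \ref{rational} completes the reduction with $\kappa=\epsilon^4\theta^2/16$.\hfill$\square$

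\paragraph{Proof of Theorem \ref{general}:}
Take $d=1$ and $k=p$. Lemmas \ref{inertia} to \ref{rigid} hold for all admissible $t_j$ and $h_j$, so our task is to fit these numbers to $\Phi_1,\Phi_2$.

By invariance, $\nabla\Phi_i(\I)=w_i\I$ with $w_i>0$, and the gradient at a diagonal matrix is diagonal. Let $K_i$ be $-w_i^{-2}$ times the Hessian of $x\mapsto\Phi_i(\diag x)$ at the all-ones vector $\mathbf 1$. The matrix $K=(K_1+K_2)/2$ is positive definite and commutes with all permutations. Hence $K=\lambda\I+\lambda'\mathbf 1\mathbf 1^*$ with $\lambda>0$ and $\lambda+p\lambda'>0$. Fix $h$ close to $\mathbf 1$ with strictly decreasing positive entries. Then $Kh$ also has strictly decreasing positive entries.

Treat $c\in\RN^p$ as a free variable for the moment. For small $\epsilon>0$ put
\[
D_1=\I+\frac{\epsilon D_h+\epsilon^2D_c}{w_1},\qquad D_2=\I+\frac{-\epsilon D_h+\epsilon^2D_c}{w_2},
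\]
and define vectors $\alpha_i$ by $\nabla\Phi_i(D_i)=w_i\diag(\alpha_i)$. Uniformly for bounded $c$, we have $\alpha_1=\mathbf 1-\epsilon K_1h+o(\epsilon)$ and $\alpha_2=\mathbf 1+\epsilon K_2h+o(\epsilon)$. Thus
\[
t_j(c):=\frac{\alpha_{2j}-\alpha_{1j}}{\epsilon(\alpha_{1j}+\alpha_{2j})}\longrightarrow(Kh)_j\qquad(\epsilon\to0).
\]
The continuous map $c\mapsto(t_j(c)h_j+t_j(c)^2)_j$ therefore converges to a constant vector, uniformly on the closed unit ball around that vector. For small $\epsilon$ it has a fixed point in this ball by Brouwer's theorem. At the fixed point, the numbers $t_j=t_j(c)$ are positive and strictly decreasing, and \eqref{ce} holds.

Build $G,H,C$ from these numbers, and put
\[
B_1=G+\frac{\epsilon H+\epsilon^2C}{w_1},\qquad B_2=G+\frac{-\epsilon H+\epsilon^2C}{w_2},\qquad\Sigma_i=G^{-1/2}B_iG^{-1/2}.
\]
The matrices $H,C$ stay bounded as $\epsilon\to0$. Take $\epsilon$ so small that the pair is $\delta$-white, all $\alpha_{ij}$ are positive, and the Hessian of $\Phi_1$ at $D_1$ is negative definite.

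Let $X$ be as in Lemma \ref{basis}, and write $M_i=X^*B_iX$, $\Delta^H=X^*HX-D_h$ and $\Delta^C=X^*CX-D_c$. By \eqref{ce},
\begin{equation}\label{entries}
X_i^*L_jX_j=\Delta^C_{ij}-t_j\Delta^H_{ij}\qquad(i\le j).
\end{equation}
Bounding each $\Phi_i$ by its tangent plane at $D_i$, and using the definition of $t_j$, we obtain
\[
\sum_{i=1}^2\big(\Phi_i(M_i)-\Phi_i(D_i)\big)\le\epsilon^2\sum_{j=1}^p(\alpha_{1j}+\alpha_{2j})\,X_j^*L_jX_j\le0 .
\]
Suppose that equality holds throughout. Then $\Phi_1$ is affine on the segment from $D_1$ to $M_1$, and its Hessian at $D_1$ forces $M_1=D_1$. That is, $\Delta^H+\epsilon\Delta^C=0$. Also, \eqref{entries} vanishes for $i=j$ by the assumed equality, and for $i<j$ by Lemma \ref{basis}. Hence $(1+\epsilon t_j)\Delta^H_{ij}=0$ for $i\le j$, and \eqref{target} follows. Conversely, \eqref{target} gives $M_i=D_i$.

By Lemma \ref{rigid}, whenever $\mathcal Z$ is nonempty the global maximizers of Program \eqref{phi} are exactly the subspaces $\range(G^{1/2}X(u))$, $u\in\mathcal Z$. The proof of Part i) now applies unchanged. So does the proof of the lower bound in Part ii), with the objective of \eqref{phi} in place of $\ln g$, and with $Y_a=G^{1/2}X(u_a)$ and $\Pi_a=Y_a\nabla\Phi_1(D_1)Y_a^*$ for $u_a\in\mathcal Z$.\hfill$\square$

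\section{Verification on a Small Example}\label{example}

The smallest instance of the construction can be checked by hand. Let $k=2$, $d=m=1$ and $s=0$, so that $n=4$, $p=2$ and $(t_1,t_2)=(1,\frac12)$. With $Z=\diag(1,-1)$ we have
\[
G=\begin{bmatrix}\I&\frac14Z\\[2pt]\frac14Z&\I\end{bmatrix},\qquad
H=\begin{bmatrix}\diag(e_1-2,-2)&-\frac38Z\\[2pt]-\frac38Z&\diag(e_2-1,-1)\end{bmatrix},
\]
\[
C=\begin{bmatrix}\diag(e_1-1,-1)&-\frac18Z\\[2pt]-\frac18Z&\diag(\frac{e_2}2-\frac14,-\frac14)\end{bmatrix}.
\]
The off-diagonal blocks cancel in both combinations \eqref{L}:
\[
L_1=\diag\left(0,\,0,\,-\tfrac{e_2}2-\tfrac14,\,-\tfrac14\right),\qquad
L_2=\diag\left(\tfrac{e_1}2-\tfrac14,\,-\tfrac14,\,0,\,0\right).
\]
These have zero and one positive eigenvalues, in agreement with Lemma \ref{inertia}. The vectors $(1,u_1,0,0)^*$ and $(0,0,1,u_2)^*$, with $u_1,u_2\in\{\pm1\}$, lie in their respective kernels and have $G$-inner product $(1-u_1u_2)/4$. Of the four planes spanned in this way, only the two with $u_1=u_2$ give global maximizers after multiplication by $G^{1/2}$. The coupling in $G$ has thus imposed one equation. With $p$ components there are $\binom p2$ such couplings, and this is the source of the exponent $p^2$ in Theorem \ref{main}.

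All of our lower bounds concern the worst case, and they make no prediction about ascent methods on typical data. The spurious values constructed in Part ii) are close to the optimal value, so that part bounds their number and not their quality. In Parts ii) to iv), the upper and lower bounds agree up to a constant factor in the exponent. We have not determined the best constants.

\end{document}
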